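\documentclass[11pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Li}{\Delta_\infty}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{The Residual Floor of Physics-informed Neural Networks for the Infinity Laplace Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Residual Floor of PINNs for the Infinity Laplace Equation}
\institute{}
\maketitle

\begin{abstract}
The convergence theorem for H\"older regularized Physics-informed Neural Networks (PINNs) presupposes networks with uniformly small residual. We determine when they exist for the infinity Laplace equation in the plane. The least uniform residual with which a viscosity solution can be approximated is comparable to the cube of the $C^{1/3}$ seminorm of its gradient at vanishing scales. It is zero if and only if the solution is locally $C^{1,1/2}$, and this fails for an open dense set of boundary data. In every dimension, solutions of class $C^{1,\beta}$ with $\beta>1/3$ admit such networks on interior subdomains, and the PINN minimizers converge to them. Both exponents, $1/3$ and $1/2$, are sharp.
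\end{abstract}

\section{Introduction}

A numerical method for a PDE can only be as good as its trial functions allow. PINNs \cite{RPK} use smooth neural networks and choose among them by making the residual small at sampled points. Shin, Darbon and Karniadakis \cite{SDK} added a H\"older seminorm of the residual to the loss and proved convergence for linear equations with classical solutions. Arakelyan and Barkhudaryan \cite{AB} extended this to degenerate elliptic equations with a comparison principle, where the limit is the viscosity solution.

The theorem in \cite{AB} assumes that some networks fit the data exactly and have residuals with bounded H\"older seminorms. Such networks solve the equation classically, up to an error that tends to zero uniformly. Since viscosity solutions need not be smooth, we ask: \emph{how much regularity is hidden in this assumption, and how small can the residual be when that regularity is missing?}

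We answer this question for the infinity Laplace equation
\begin{equation}\label{eq:inf}
-\Li u:=-\langle D^2u\,Du,Du\rangle=0
\end{equation}
in the plane. It belongs to the class considered in \cite{AB}, and PINNs have been applied to it numerically \cite{AY}. We show that the least attainable uniform residual is comparable to
\[
\limsup_{|x-y|\to0}\frac{|Du(x)-Du(y)|^3}{|x-y|}.
\]
When this quantity vanishes, $u$ is automatically $C^{1,1/2}$ and, unless constant, has no critical points. The upper bound for the residual holds in every dimension. The exponent $1/3$ is the threshold for the conservation of $|Du|$ along gradient lines. It plays a similar role for the Euler equations \cite{CET} and the eikonal equation \cite{DI}.

The regularity of \eqref{eq:inf} has a long history. Aronsson \cite{Ar68} proved that nonconstant planar $C^2$ solutions have no critical points and that entire ones are affine. Evans \cite{Ev} obtained a Harnack inequality for the gradient of smooth solutions; see also \cite{Yu,CR} for classical solutions. Viscosity solutions behave differently, as $|x_1|^{4/3}-|x_2|^{4/3}$ shows \cite{Ar84}, and their gradient lines can merge \cite{LL}. They are $C^1$ and $C^{1,\alpha}$ in the plane \cite{Sa,ES}, and a recent preprint \cite{OA} gives $C^{1,\alpha}$ in higher dimensions. The strongest planar result we know is due to Xu \cite{Xu}, who proved $C^{1,1/3}$ regularity and discreteness of the critical set; see also \cite{Br}. His work uses the relation between $\log|Du|$ and the inverse mean curvature flow, which appears in \cite{KZZ,Mo} and which we use too.

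These works concern exact solutions, and the structure theory of \cite{Xu} may give another route to the improvement of regularity just mentioned. The residual bounds need two further results, which to our knowledge are new. One is a $C^{1,1/3}$ estimate for \emph{arbitrary} planar $C^2$ functions in terms of $\|\Li h\|_{L^\infty}$; see \cite{ART} for such regularity under structural hypotheses. The other is a smoothing procedure for solutions whose residual is cubic in the oscillation of the gradient.

\section{Setting of the Problem and Notations}

Our setting is that of \cite{AB,SDK}. Let $U\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, $\Gamma=\partial U$ and $g\in C(\Gamma)$. We consider
\begin{equation}\label{eq:PDE}
-\Li u=0\ \text{ in }U,\qquad u=g\ \text{ on }\Gamma.
\end{equation}
The training points $x_r^i\in U$ and $x_b^i\in\Gamma$ are iid samples from probability measures with supports $\overline U$ and $\Gamma$. Their numbers $m=(m_r,m_b)$ both tend to infinity. With $[\,\cdot\,]_{\alpha;E}$ denoting the H\"older seminorm on $E$, the losses are
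\begin{align}
\Loss^{\rm PINN}_m(h)&=\frac{\lambda_r}{m_r}\sum_{i=1}^{m_r}|\Li h(x_r^i)|^2+\frac{\lambda_b}{m_b}\sum_{i=1}^{m_b}|h(x_b^i)-g(x_b^i)|^2,\nonumber\\
\Loss_m(h)&=\Loss^{\rm PINN}_m(h)+\lambda^R_{r,m}[\Li h]^2_{\alpha;U}+\lambda^R_{b,m}[h]^2_{\alpha;\Gamma}.\label{eq:loss}
\end{align}
Here $\lambda_r,\lambda_b>0$ and $0<\alpha\le1$ are fixed. The two regularization weights are positive, comparable to each other, and tend to zero. The loss is minimized over a class $\mathcal H_m$ of smooth networks, which may depend on the sample. The hypothesis under study is the following.

\begin{assumption}[Assumption 3 in \cite{AB}]\label{as}
With probability one there are $u_m^*\in\mathcal H_m$ such that $\Loss_m^{\rm PINN}(u_m^*)=0$ and
\[
\sup_m\big([\Li u_m^*]_{\alpha;U}+[u_m^*]_{\alpha;\Gamma}\big)<\infty.
\]
\end{assumption}

\subsection{Infinity Harmonic Functions and Streamlines}

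A continuous function $u$ is \emph{infinity harmonic} if $\Li\phi\ge0$ wherever a smooth $\phi$ touches it from above, and $\Li\phi\le0$ wherever $\phi$ touches it from below. Problem \eqref{eq:PDE} satisfies the comparison principle and has a unique solution in this sense \cite{Je}. An infinity harmonic function in $\Omega$ satisfies $|Du|\le\osc u/\dist(\cdot,\partial\Omega)$ \cite{CEG}, and it is $C^1$ when $d=2$ \cite{Sa}.

\begin{definition}
A \textbf{streamline} of $u\in C^1(\Omega)$ is a solution of $\dot\gamma=Du(\gamma)$ on an open interval. It is \textbf{steady} if $|Du|$ is constant along it. The function $u$ is \textbf{conservative} if every point of $\Omega$ lies on a steady streamline.
\end{definition}

Streamlines need not be unique. If $u$ is conservative, a steady streamline of positive speed can be prolonged by concatenation, in either direction, until it leaves any given compact subset of $\Omega$. Indeed, $u$ changes along it at a constant nonzero rate.

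Along a streamline of a $C^2$ function $h$ we have
\begin{equation}\label{eq:transport}
\frac{d}{dt}\,\frac12|Dh(\gamma)|^2=\Li h(\gamma).
\end{equation}
Applying the Arzel\`a--Ascoli theorem to streamlines gives the following.

\begin{remark}\label{rem}
Let $h_k\in C^2$, $h_k\to u$ in $C^1_{\rm loc}$ and $\limsup\|\Li h_k\|_{L^\infty}\le\varepsilon$. Then every point lies on a streamline of $u$ along which $\frac12|Du|^2$ is $\varepsilon$-Lipschitz in time. If $\varepsilon=0$, then $u$ is conservative.
\end{remark}

\subsection{Function Spaces and the Residual Floor}

Let $u\in C^1(\Omega)$ and let $K\subset\Omega$ be compact. We put
\[
\mathcal A(u;K)=\lim_{r\to0}\ \sup\Big\{\frac{|Du(x)-Du(y)|}{|x-y|^{1/3}}:\ x,y\in K+B_r,\ 0<|x-y|<r\Big\}.
\]
This vanishes, for instance, if $u\in C^{1,\beta}_{\rm loc}$ for some $\beta>1/3$.

\begin{definition}
The \textbf{residual floor} of $u$ on $K$ is
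\[
\mathcal R(u;K)=\inf\ \liminf_{k\to\infty}\|\Li h_k\|_{L^\infty(O)}.
\]
The infimum is over open sets $O$ with $K\subset O\subset\Omega$ and sequences $h_k\in C^2(O)$ converging uniformly to $u$.
\end{definition}

\subsection{Neural Networks}\label{sec:NN}

The $\tanh$ networks with one hidden layer form a linear space, which is dense in $C^k(\R^d)$ for locally uniform convergence of derivatives up to order $k$ \cite[Theorem 4.1]{Pi}. Thus $\mathcal R$ is unchanged if the $h_k$ are required to be networks.

A network approximating a function in $C^3$ can also match its $2$-jets at finitely many points. Indeed, the jet map is continuous and onto a finite-dimensional space, so its restriction to networks is onto. A fixed linear right inverse then corrects the small error in the jets.

\section{Convergence of PINN and the Residual Floor}

We begin with elementary consequences of a small residual. Part (c) shows that, for \eqref{eq:PDE}, the additional bound on the minimizers required in \cite[Theorem 4]{AB} is unnecessary.

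\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $h\in C^2(\overline{B_R(x)})$ and $|\Li h|\le\varepsilon$, then $|Dh(x)|^3\le(\osc h/R)^3+3\varepsilon R$.
\item[(b)] Let $h\in C(\overline U)$ satisfy $|\Li h|\le\varepsilon$ in the viscosity sense. Let $z\in\Gamma$ and $b^3>16\varepsilon(\operatorname{diam}U)^{5/2}$. If $|h(x)-h(z)|\le\eta+b|x-z|^{1/2}$ on $\Gamma$, then the same holds in $U$.
\item[(c)] Under Assumption \ref{as}, let $h_m$ be either $u_m^*$ or a minimizer of \eqref{eq:loss}. With probability one, $\Li h_m\to0$ and $h_m\to u$ uniformly in $U$, where $u$ solves \eqref{eq:PDE}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:transport}, $|Dh|^3$ is $3\varepsilon$-Lipschitz in the arclength of a streamline. If $|Dh(x)|^3>3\varepsilon R$, we can follow the streamline from $x$ for length $R$, and $h$ increases by at least $R(|Dh(x)|^3-3\varepsilon R)^{1/3}$.

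(b) The function $\phi=b|x-z|^{1/2}$ has $\Li\phi=-\frac{b^3}{16}|x-z|^{-5/2}<-\varepsilon$ in $U$. Hence $\pm h-\phi$ has no interior maximum.

(c) We have $\Loss_m(h_m)\le\Loss_m(u_m^*)\le C\lambda^R_{r,m}$. Thus $\Li h_m$ and $(h_m-g)|_\Gamma$ are equicontinuous, and their empirical mean squares tend to zero. Almost surely the empirical measures converge weakly to measures of full support, so both sequences tend to zero uniformly. By (a) and (b), the $h_m$ are bounded and equicontinuous on $\overline U$. Every limit point solves \eqref{eq:PDE} and so equals $u$.\qed
\end{proof}

The next lemma passes from the speed $|Dh|$ to the gradient. Its proof is the variation of paths used for semiconcavity in optimal control \cite{CS}.

\begin{lemma}\label{lem:HJ}
Let $\sigma>0$ be a function on $(0,\infty)$ with $\sigma(r)/r^{1/3}$ nondecreasing and $\sigma(r)/r^{1/2}$ nonincreasing, and put $T(r)=r/\sigma(r)$. Let $h\in C^1(\Omega)$ satisfy $|Dh|\le\Lambda$ and
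\[
\big||Dh(x)|^2-|Dh(y)|^2\big|\le\sigma(|x-y|)^2\quad\text{in }\Omega.
\]
If $\dist(x,\partial\Omega)>4r+4\Lambda T(r)$, then
\begin{align}
|Dh(y)-Dh(x)|&\le16\sigma(r)\quad\text{for }|y-x|\le r,\label{eq:space}\\
|\dot\gamma(t)-\dot\gamma(0)|&\le16\sigma(r)\quad\text{for }|t|\le T(r),\label{eq:time}
\end{align}
where $\gamma$ is any streamline with $\gamma(0)=x$.
\end{lemma}

\begin{proof}
Every $C^1$ path $\xi$ satisfies
\begin{equation}\label{eq:action}
h(\xi(T))-h(\xi(0))\le\frac12\int_0^T\big(|\dot\xi|^2+|Dh(\xi)|^2\big)dt,
\end{equation}
with equality for streamlines. The distance hypothesis keeps all paths below inside $\Omega$.

Take a streamline $\gamma$ from a point $z$, let $T=T(|e|)$, and add the inequalities \eqref{eq:action} for $\xi=\gamma\pm(1-t/T)e$. This gives
\[
2h(z)-h(z+e)-h(z-e)\le|e|^2/T+T\sigma(|e|)^2=2|e|\sigma(|e|).
\]
The same holds for $-h$. Summing over dyadic increments, we get
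\begin{equation}\label{eq:taylor}
|h(z+e)-h(z)-Dh(z)\cdot e|\le\sum_{j\ge1}|e|\sigma(2^{-j}|e|)\le4|e|\sigma(|e|).
\end{equation}
So the first-order Taylor polynomials at $x$ and $y$ differ by at most $16r\sigma(r)$ on $B_r(x)$, which proves \eqref{eq:space}.

Next apply \eqref{eq:action} on $[0,t]$ to $\gamma+e$, where $\gamma(0)=x$ and $|e|=r$. With \eqref{eq:taylor} it gives $e\cdot(\dot\gamma(t)-\dot\gamma(0))\le9r\sigma(r)$. This proves \eqref{eq:time} for $t>0$. For $t<0$ use $-h$.\qed
\end{proof}

We now study conservative functions in the plane. For smooth $\phi$ with $D\phi\neq0$ put
\[
\mathcal I[\phi]=\langle D^2\phi\,e,e\rangle+|D\phi|^2,\qquad e\perp D\phi,\quad|e|=1.
\]
We say that a continuous $W$ \emph{solves} $\mathcal I=0$ if $\mathcal I[\phi]\ge0$ at local maxima of $W-\phi$ and $\mathcal I[\phi]\le0$ at local minima, whenever $D\phi\ne0$ there. This property is local and stable under uniform limits. It is the level set equation of the inverse mean curvature flow for $-W$. The following comparison of calibrations is in the spirit of Huisken and Ilmanen \cite{HI}.

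\begin{lemma}\label{lem:cal}
Let $u$ be $C^1$ with $\partial_1u\ne0$ in a planar open set. Let $W\ge\log|Du|$ be continuous, nondecreasing in $x_2$, and locally constant on $\{W>\log|Du|\}$. Suppose every point lies on a streamline of $u$ along which $W$ is constant. Then $W$ solves $\mathcal I=0$.
\end{lemma}

\begin{proof}
We work locally and may assume $\partial_1u>0$. The continuous field $X=(-\partial_2u,\partial_1u)$ is divergence free in distributions. Put $\nu=X/|X|$.

If $e\cdot\nu(x)>0$, then for small $s>0$ the point $x+se$ lies above the given streamline through $x$. Hence $W(x+se)\ge W(x)$, and so $\partial_eW\ge0$ on the open set $\{e\cdot\nu>0\}$. Using all rational $e$, we find that $W\in BV_{\rm loc}$ and $DW=\nu|DW|$. The measure $|DW|$ is carried by $\{|X|=e^W\}$. Therefore
\[
X\cdot DW=e^W|DW|,\qquad|X|\le e^W.
\]

Suppose a test inequality fails at an extremum of $W-\phi$, which we may take to be strict. The field $Y=e^\phi D\phi/|D\phi|$ has $\operatorname{div}Y=e^\phi\mathcal I[\phi]/|D\phi|$. Put $\eta=\max(W-\phi,0)$ for a maximum and $\eta=\min(W-\phi,0)$ for a minimum. After restricting to a small ball and adding a suitable constant to $\phi$, the function $\eta$ has compact support and $\int\eta\operatorname{div}Y<0$.

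On the other hand, the chain rule for continuous $BV$ functions \cite[Theorem 3.99]{AFP} gives
\begin{align*}
0=\int X\cdot D(1-e^{-\eta})&=\int_{\{\eta\ne0\}}e^{\phi-W}X\cdot(DW-D\phi\,dx)\\
&\ge\int_{\{\eta\ne0\}}e^\phi\big(|DW|-|D\phi|\,dx\big)\ge\int Y\cdot D\eta=-\int\eta\operatorname{div}Y.
\end{align*}
This is a contradiction.\qed
\end{proof}

We can now prove the Harnack inequality of \cite{Ev}, in the plane, without second derivatives.

\begin{theorem}\label{thm:harnack}
Let $u$ be conservative and nonconstant in a domain $\Omega\subset\R^2$. Then $Du$ never vanishes, $\log|Du|$ is locally Lipschitz, and
\begin{equation}\label{eq:harnack}
\big|D\log|Du|\big|\le\frac4{\dist(\cdot,\partial\Omega)}\quad\text{a.e.}
\end{equation}
In particular, $|Du|$ is constant if $\Omega=\R^2$.
\end{theorem}

\begin{proof}
Fix $c\in\R$ and put $w=\max(\log|Du|,c)$.

\smallskip\noindent\emph{Step 1: $w$ solves $\mathcal I=0$.}
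Let $\phi$ touch $w$ at the origin, with $D\phi(0)\neq0$. Then $w$ is not locally constant there, so $Du(0)\ne0$. Since $w$ is constant along a streamline through $0$, we have $D\phi(0)\perp Du(0)$. Choose the axes and a small $\rho$ so that, in $(-2\rho,2\rho)^2$, the touching inequality holds and
\[
\partial_2\phi>0,\qquad|\partial_2u|<|\partial_1u|/10.
\]
Steady streamlines meeting $S=(-\rho,\rho)^2$ extend to graphs over $|x_1|<\rho$. Two of them with different values of $w$ are disjoint.

Fix one such graph $\gamma_0$. Take it through $(0,-\rho/2)$ if $\phi$ touches from above, and through $0$ if $\phi$ touches from below. Let $c_0\ge c$ be the value of $w$ on it, and define in $S$
\[
W(x)=\max\big\{w(x_1,y):\ \gamma_0(x_1)\le y\le\max(x_2,\gamma_0(x_1))\big\}.
\]
This function is continuous and nondecreasing in $x_2$. It equals $c_0$ on and below $\gamma_0$, and $W\ge w$ above $\gamma_0$. Because $\partial_2\phi>0$, the function $\phi$ touches $W$ at $0$ from the same side as it touches $w$. It suffices to show that $W$ solves $\mathcal I=0$.

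We claim that $W$ is constant on each steady streamline $\gamma$. Let $x,x'\in\gamma$ and suppose $W(x)=w(x_1,y)>c_0$, where $\gamma_0(x_1)<y\le x_2$. If this is the value of $w$ on $\gamma$, put $\tilde\gamma=\gamma$. Otherwise let $\tilde\gamma$ be a steady streamline through $(x_1,y)$. By disjointness, $\gamma_0<\tilde\gamma\le\gamma$ throughout, so $W(x')\ge W(x)$. The claim follows by symmetry.

At a point where $W>\max(c_0,\log|Du|)$ we have $W>w$. Near it $W$ is independent of $x_2$, and hence constant by the claim. Thus, for $\eta>0$, Lemma \ref{lem:cal} applies to $\max(W,c_0+\eta)$ on $\{W>c_0\}$. This function is constant near every other point, so it solves $\mathcal I=0$ in $S$. Now let $\eta\to0$.

\smallskip\noindent\emph{Step 2: a Lipschitz bound.}
Suppose $\overline B_1\subset\Omega$. Let $d_H$ be the distance of the hyperbolic metric $J^2|dx|^2$ on $B_1$, where $J=2/(1-|x|^2)$. We claim that
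\begin{equation}\label{eq:pick}
w(x)-w(y)\le\Phi(x,y):=2d_H(x,y).
\end{equation}
Suppose not. Since $w$ is bounded and uniformly continuous, the positive supremum of $w(x)-w(y)-\Phi(x,y)$ is attained at interior points $x\ne y$.

Let $l=d_H(x,y)$, and let $n_x,n_y$ be the Euclidean unit tangents, at $x$ and $y$, of the geodesic from $y$ to $x$. Then $D_x\Phi=2J(x)n_x$ and $-D_y\Phi=2J(y)n_y$. Put $e_x=n_x^\perp/J(x)$ and $e_y=n_y^\perp/J(y)$. For each $\eta>0$, the theorem on sums \cite[Theorem 3.2]{CIL} and Step 1 give matrices $X,Y$ with
\[
\operatorname{diag}(X,-Y)\le D^2\Phi+\eta I,\qquad\langle Xe_x,e_x\rangle\ge-4\ge\langle Ye_y,e_y\rangle.
\]
Hence $\langle D^2\Phi\,v,v\rangle\ge4b^2-4a^2$ for all $v=(ae_x,be_y)$.

The Riemannian Hessian of $d_H$ at $v$ is $(a^2+b^2)\coth l-2ab/\sinh l$. Since $D\log J=Jx$, the Euclidean Hessian is obtained by adding the Christoffel terms $-a^2\,x\cdot n_x+b^2\,y\cdot n_y$. With $k_x=2-x\cdot n_x$ and $k_y=2-y\cdot n_y$, it follows that
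\[
(\coth l+k_x)a^2+(\coth l-k_y)b^2-\frac{2ab}{\sinh l}\ge0\quad\text{for all }a,b.
\]
The determinant of this form is $1+(k_x-k_y)\coth l-k_xk_y$, and $k_x,k_y>1$. Moreover, $x\cdot n_x$ and $y\cdot n_y$ are the derivatives of
\[
\log J=\log2+2\log\cosh\big(d_H(0,\cdot)/2\big)
\]
along the geodesic with respect to hyperbolic arclength. This function is geodesically convex, so $k_x\le k_y$. The determinant is therefore negative, a contradiction.

Let $c\to-\infty$ in \eqref{eq:pick}. On each disc compactly contained in $\Omega$, either $Du\equiv0$, or $Du$ has no zeros and $\log|Du|$ satisfies the rescaled bound \eqref{eq:pick}. Connectedness excludes the first case, and \eqref{eq:harnack} follows from $J(0)=2$.\qed
\end{proof}

The next estimate holds for all $C^2$ functions, and so for networks of any size. We prove it by a blow-up argument in the manner of Simon \cite{Si}. The closed form in Step 3 comes from Aronsson's hodograph reduction of \eqref{eq:inf} to the heat equation \cite{Ar68}.

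\begin{theorem}\label{thm:apriori}
Let $1/3<\beta<1/2$ and $h\in C^2(\overline B_1)$, where $B_1\subset\R^2$. For $x,y\in B_{1/2}$,
\[
|Dh(x)-Dh(y)|\le C(\beta)\Big(\|Dh\|_{L^\infty}|x-y|^\beta+\|\Li h\|_{L^\infty}^{1/3}|x-y|^{1/3}\Big).
\]
\end{theorem}

\begin{proof}
Normalize $\|Dh\|_{L^\infty}=1$. Put $\varepsilon=\|\Li h\|_{L^\infty}$, $\sigma(r)=r^\beta+(\varepsilon r)^{1/3}$ and
\[
M=\sup_{x\ne y}\ \delta_{xy}\,\frac{\big||Dh(x)|^2-|Dh(y)|^2\big|^{1/2}}{\sigma(|x-y|)},\qquad\delta_{xy}=1-\max(|x|,|y|).
\]
This is finite because $|Dh|^2$ is Lipschitz. It suffices to prove $M\le C(\beta)$. Then Lemma \ref{lem:HJ} in $B_{3/4}$ gives the estimate for small $|x-y|$, and for the other pairs it is trivial. Suppose that $M\to\infty$ along a sequence of functions, whose index we omit.

\smallskip\noindent\emph{Step 1: rescaling.}
Choose $x,y$ at which the quotient is at least $M/2$. Write $\delta=\delta_{xy}$, $r=|x-y|$ and $\omega=||Dh(x)|^2-|Dh(y)|^2|^{1/2}\le1$. For large $M$ we have $r\le\sigma(r)\le2\delta\omega/M$. Define
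\[
H(\xi)=\frac{h(x+r\xi)-h(x)}{r\omega},\qquad|\xi|<R:=\frac{\delta}{2r}.
\]
Then $R\ge M/4$, $|DH|\le4R/M$ and $|\Li H|\le\varepsilon r/\omega^3\le8/M^3$. Also
\[
\big||DH(\xi)|^2-|DH(\xi')|^2\big|\le\sigma_*(|\xi-\xi'|)^2,\qquad\sigma_*(s)=4\max(s^{1/3},s^\beta),
\]
and the left side equals $1$ for $\xi'=0$ and some unit vector $\xi$. For any bounded range of radii, Lemma \ref{lem:HJ} eventually applies with $\sigma_*$ at all points of $B_{R/2}$.

Rotate so that $DH(0)=Le_1$ with $L\ge0$. If $L$ is bounded along a subsequence, a further subsequence of $H$ converges in $C^1_{\rm loc}(\R^2)$. The limit is conservative by Remark \ref{rem} and has nonconstant speed. This contradicts Theorem \ref{thm:harnack}. Hence $L\to\infty$.

\smallskip\noindent\emph{Step 2: the stretched limit.}
Write $\xi=(Lt,y)$, where $y$ is now a scalar. Since $L/R\to0$, bounded sets of $(t,y)$ eventually correspond to subsets of $B_{R/2}$. Put
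\[
P=DH-Le_1,\qquad E=\tfrac12\big(|DH|^2-L^2\big)=LP_1+\tfrac12|P|^2.
\]
Fix $\rho\ge1$. By \eqref{eq:time}, the streamline from $0$ satisfies $|\dot\gamma(t)-Le_1|\le C\rho^\beta$ and $|\gamma(t)-Lte_1|\le C\rho$ for $|t|\le\rho^{1-\beta}/4$. Along it $E\to0$, by \eqref{eq:transport}. Comparing $(Lt,y)$ with $\gamma(t)$, we eventually have
\begin{equation}\label{eq:growth}
|P|\le C\rho^\beta,\quad|E|\le C\rho^{2\beta}\qquad\text{for }|t|\le\rho^{1-\beta}/4,\ |y|\le\rho,
\end{equation}
with $C$ independent of $\rho$. In particular $P_1\to0$ locally uniformly.

The functions $P$ and $E$ are equicontinuous in $y$. They are also equicontinuous along streamlines, by \eqref{eq:time} and \eqref{eq:transport}. In the variables $(t,y)$ streamlines have the locally bounded velocity $(1+P_1/L,P_2)$, whose first component tends to $1$. So $P$ and $E$ are locally equicontinuous in $(t,y)$.

Along a subsequence, $P_2\to q$ and $E\to V$ locally uniformly in $\R^2$. Every point lies on a solution of $dy/dt=q$ along which $V$ is constant. Moreover,
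\begin{equation}\label{eq:nontrivial}
V(0,0)=0,\qquad|V(0,y_*)|=\tfrac12\quad\text{for some }|y_*|\le1.
\end{equation}

\smallskip\noindent\emph{Step 3: a closed form.}
Write $DH=Le^w\tau$, with $\tau=(\cos\theta,\sin\theta)$ and $\theta$ small, and let $\nu=(-\sin\theta,\cos\theta)$. Then $L\theta\to q$ and $L^2w\to V$. For smooth $N(\theta,w)$, differentiation in the variables $\xi$ gives
\[
\operatorname{curl}(N\tau+N_\theta\nu)=(N+N_{\theta\theta})\partial_\tau\theta-N_w\partial_\nu w+N_{\theta w}\partial_\tau w.
\]
The choice $N=e^w$ shows that $\partial_\tau\theta=\partial_\nu w$.

Fix $\mu>0$, put $n=\mu L$, and take $N=e^{in\theta-(n^2-1)w}$. Then $N_w=N+N_{\theta\theta}$, so
\[
\operatorname{curl}\big(N(\tau+in\nu)\big)=-in(n^2-1)N\,\frac{\Li H}{|DH|^3}\longrightarrow0
\]
locally uniformly in $(t,y)$. The differential of the form $L^{-1}N(\tau+in\nu)\cdot d\xi$ is this curl times $dt\wedge dy$. The locally uniform limit of these forms is therefore closed. So there is $Z\in C^1(\R^2;\mathbb C)$ with $Z(0)=0$ and
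\[
dZ=e^{i\mu q-\mu^2V}\big(dt+i\mu(dy-q\,dt)\big).
\]

\smallskip\noindent\emph{Step 4: conclusion.}
Let $\rho\ge6$, $\mu=\kappa\rho^{-\beta}$ and $a=\kappa\rho^{1-\beta}$, where $\kappa>0$ is small and independent of $\rho$. In the coordinates $(t,\mu y)$, estimate \eqref{eq:growth} gives $\|DZ-I\|\le1/2$ on the disc of radius $a$. Thus $Z$ maps this disc diffeomorphically onto a domain containing $B_{a/2}$.

Since $dt=\operatorname{Re}(e^{\mu^2V-i\mu q}dZ)$, the function $v=t\circ Z^{-1}$ has gradient $e^{\mu^2V+i\mu q}$. The map $Z$ sends the curves from Step 2 to steady streamlines of $v$, up to parametrization. So $v$ is conservative.

The images of the two points in \eqref{eq:nontrivial} are at most $3\mu/2\le a/4$ apart. Theorem \ref{thm:harnack} gives $\mu^2/2\le24\mu/a$, that is, $\kappa^2\rho^{1-2\beta}\le48$. This is false for large $\rho$.\qed
\end{proof}

We turn to the construction of approximations, in any dimension. We smooth on cells that are elongated in the direction of the gradient:
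\[
Q(p,r,\omega)=\big\{r(sp/\omega+y):\ s\in[-1,1],\ y\in\overline B_1\big\}.
\]
We call $u$ \emph{$(r,\omega)$-flat at $z$} if, for some $p\in\R^d$, the set $z+Q(p,r,\omega)$ lies in its domain and
\[
|u(z+\xi)-u(z)-p\cdot\xi|\le r\omega\qquad\text{for }\xi\in Q=Q(p,r,\omega).
\]
Suppose also that
\begin{equation}\label{eq:osc}
|Du(x)-Du(x')|\le\delta\omega\qquad\text{for }x,x'\in z+Q,\ |x-x'|\le r.
\end{equation}
Integrating along diameters of the balls of radius $r$ that make up the cell, we get
\begin{equation}\label{eq:slope}
|Du-p|\le(1+2\delta)\omega\qquad\text{on }z+Q.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $0<\vartheta<1/2$. There are $0<\delta\le\rho\le1/2$, depending only on $d$ and $\vartheta$, with the following property. If a $C^1$ infinity harmonic function is $(r,\omega)$-flat at $z$ and satisfies \eqref{eq:osc}, then it is $(\rho r,\rho^\vartheta\omega)$-flat at $z$, with a cell contained in $Q$.
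\end{lemma}

\begin{proof}
By scaling, let $z=0$, $u(0)=0$ and $r=\omega=1$. Take $\rho$ small and put $\tau=\rho^{1-\vartheta}$ and $\delta=\tau^5$. Constants below depend only on $d$. We shall find $p'$ with $|p'-p|\le3$ and
\begin{equation}\label{eq:goal}
|u(\xi)-p'\cdot\xi|\le C(\tau^3+\tau\rho)\qquad\text{on }Q(p',\rho,\rho^\vartheta)\subset4\tau Q.
\end{equation}
Since $\vartheta<1/2$, the right side is at most $\rho^{1+\vartheta}$ for small $\rho$, which proves the lemma.

If $|p|\le1/\tau$, then $Q\subset\overline B_{2/\tau}$, and \eqref{eq:osc} gives $|Du-Du(0)|\le3\delta/\tau$ on $Q$. So $p'=Du(0)$ works. Assume from now on that $|p|>1/\tau$.

\smallskip\noindent\emph{Step 1: maxima over cross sections.}
Use orthonormal coordinates $(x_1,y)\in\R\times\R^{d-1}$. Suppose $\partial_1u\ge L/2>0$ and $|D_yu|\le a$ on a cylinder $\{|x_1|\le lL,\ |y|\le b\}$. For $|\zeta|\le a$, $\mu>a/b$ and $|t|\le l$, put
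\[
M_\pm(t)=\max_{|y|\le b}\Big[\pm\big(u(Lt,y)-L^2t-\zeta\cdot y\big)-\mu|y|^2\Big].
\]
The maximum is attained in $|y|<b$. If $\chi$ touches $M_\pm$ from above, then $\chi(x_1/L)\pm(Lx_1+\zeta\cdot y)+\mu|y|^2$ touches $\pm u$ from above. At the contact point,
\[
(\partial_1u)^2\chi''/L^2+2\mu|D_yu|^2\ge0.
\]
Hence $M_\pm+4\mu a^2t^2$ is convex. Below we write $f(t)=u(Lt,0)-L^2t$.

\smallskip\noindent\emph{Step 2: the gradient along the cell.}
Choose coordinates with $p=Le_1$. By \eqref{eq:slope}, Step 1 applies with $l=b=1$, $a=2$ and $\mu=4$. The function $M_+$ is bounded by $3$ and semiconvex, so it is $C$-Lipschitz on $|t|\le1/2$. With $q(t)=D_yu(Lt,0)$, condition \eqref{eq:osc} gives
\[
\Big|M_+(t)-f(t)-\tfrac1{16}|q(t)-\zeta|^2\Big|\le\delta.
\]
Subtract these relations for opposite coordinate vectors $\zeta$, and then take $\zeta=0$. We obtain
\[
|q(t)-q(t')|+|f(t)-f(t')|\le C(|t-t'|+\delta),\qquad|t|,|t'|\le\tfrac12.
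\]
The choice $t'=t+1/L$ and \eqref{eq:osc} give $|\partial_1u(Lt,0)-L|\le C\tau$ for $|t|\le1/4$. Using \eqref{eq:osc} once more,
\begin{equation}\label{eq:small}
|Du-Du(0)|\le C_0\tau\qquad\text{on }10\tau Q.
\end{equation}

\smallskip\noindent\emph{Step 3: the function along the cell.}
Choose new coordinates and a new $L$ with $Du(0)=Le_1$. By \eqref{eq:small}, Step 1 applies with $l=2\tau$, $b=\tau$, $a=C_0\tau$, $\mu=1/\tau$ and $\zeta=0$. Now $M_\pm+4C_0^2\tau t^2$ is convex, and
\[
0\le M_\pm\mp f\le a^2/(4\mu)\le C\tau^3.
\]
So $f$ is within $C\tau^3$ of its chord over $[-2\tau,2\tau]$. Let $k$ be the slope of that chord. Since $f(0)=0$, we have $|f(t)-kt|\le C\tau^3$, and $|k|\le C_0\tau L$ by \eqref{eq:small}.

Put $p'=(L+k/L)e_1$. Then $|p'-Du(0)|\le C_0\tau$, and $|u(\xi)-p'\cdot\xi|\le C\tau^3$ on the segment $[-\tau p',\tau p']$. With \eqref{eq:small}, this gives \eqref{eq:goal}.\qed
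\end{proof}

\begin{theorem}\label{thm:approx}
Let $d\ge2$, $1/3\le\beta<1/2$ and $A,r_*>0$. Let $u\in C^1(\Omega)$ be infinity harmonic, with
\[
|Du(x)-Du(y)|\le A|x-y|^\beta\qquad\text{for }|x-y|\le r_*.
\]
Let $O\Subset\Omega$ be open and $S\subset O$ finite. There are arbitrarily small $r>0$ and functions $h\in C^\infty(O)$ such that
\[
|h-u|+r|Dh-Du|\le CAr^{1+\beta},\qquad|\Li h|+r|D\Li h|\le CA^3r^{3\beta-1},
\]
where $C=C(d,\beta)$. Moreover, $h=u$ on $S$ and $h$ is affine near each point of $S$.
\end{theorem}

\begin{proof}
Take $\delta,\rho$ from Lemma \ref{lem:flat} with $\vartheta=(\beta+\frac12)/2$. Let $\omega_0>0$ bound $|Du|$ on a neighborhood of $\overline O$. Let $r_0\le r_*$ be so small that the closed $r_0$-balls centered in $O$ lie in this neighborhood, those centered in $S$ are disjoint, and $Ar_0^\beta\le\delta\omega_0$. Then $u$ is $(r_0,\omega_0)$-flat at every $z\in O$, with $p=0$.

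Apply Lemma \ref{lem:flat} repeatedly, as long as $Ar^\beta\le\delta\omega$. Each step multiplies $Ar^\beta/\omega$ by $\rho^{\beta-\vartheta}\in(1,1/\delta]$. We stop at a pair $(r,\omega)$ with $r\le r_0$ and
\begin{equation}\label{eq:stop}
\delta\omega<Ar^\beta\le\omega.
\end{equation}
Rescale so that $r=\omega=1$. Each $z\in O$ then has a cell $Q_z$ and an affine function $\ell_z(x)=u(z)+p_z\cdot(x-z)$ such that
\[
|u-\ell_z|\le1,\qquad|Du-p_z|\le3\qquad\text{on }z+Q_z.
\]
If $z+Q_z$ meets $z'+Q_{z'}$, then $|p_z-p_{z'}|\le6$, and hence $Q_{z'}\subset7Q_z$.

We glue the $\ell_z$ by a Whitney-type partition of unity. Choose a maximal disjoint family of sets $z_j+\frac1{20}Q_{z_j}$. By the inclusion just proved, the sets $z_j+\frac25Q_{z_j}$ cover $O$. By comparison of volumes, the sets $z_j+Q_{z_j}$ have overlap at most $C(d)$.

Let $\chi_z$ be a cutoff that equals $1$ on $z+\frac25Q_z$, is supported in $z+\frac35Q_z$, and has derivatives of order at most three bounded by $C$ in directions from $Q_z$. One obtains it by mollifying the indicator of $z+\frac12Q_z$ over one tenth of the John ellipsoid of $Q_z$. Define
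\[
h=\sum_{z\in S}\chi_z\ell_z+\Big(1-\sum_{z\in S}\chi_z\Big)\frac{\sum_j\chi_{z_j}\ell_{z_j}}{\sum_j\chi_{z_j}}.
\]
Then $|h-u|\le1$, and $h=\ell_z$ near each $z\in S$.

Fix $x\in O$ and one of the centers $z$ with $x\in\operatorname{supp}\chi_z$. For any other such center $z'$, the set $x+\frac1{20}Q_z$ lies in both cells, so $|\ell_z-\ell_{z'}|\le2$ on it. Thus all derivatives of $h-\ell_z$ at $x$, of order at most three and in directions from $Q_z$, are bounded by $C$.

The cell $Q_z$ contains $B_1$ and $p_z$. Therefore $|Dh(x)-p_z|\le C$ and $Dh(x)\in CQ_z$. This bounds both $\Li h=D^2h[Dh,Dh]$ and
\[
\partial_e\Li h=D^3h[Dh,Dh,e]+2D^2h[Dh,D^2h\,e],\qquad|e|=1.
\]
In the original variables, $|h-u|+r|Dh-Du|\le Cr\omega$ and $|\Li h|+r|D\Li h|\le C\omega^3/r$. We conclude by \eqref{eq:stop}.\qed
\end{proof}

\begin{corollary}\label{cor:PINN}
Let $d\ge2$ and $1/3<\beta<1/2$. Let $u$ be infinity harmonic and $C^{1,\beta}$ near $\overline U$, and let $g=u|_\Gamma$. Then Assumption \ref{as} holds with $\alpha=3\beta-1$ for sufficiently wide $\tanh$ networks. Consequently, minimizers of \eqref{eq:loss} converge uniformly to $u$ with probability one.
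\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:approx} with a fixed $O\supset\overline U$, with $S$ the training set, and with $r$ small. Treating $|x-y|\le r$ and $|x-y|>r$ separately gives $[\Li h]_{\alpha;U}\le CA^3$. The seminorm $[h]_{\alpha;\Gamma}$ is bounded independently of $S$, and $\Loss_m^{\rm PINN}(h)=0$. Let $u_m^*$ be a network that is sufficiently $C^3$-close to $h$ near $\overline U$ and has the same $2$-jets on $S$, as in Section \ref{sec:NN}. The convergence is Lemma \ref{lem:basic}(c).\qed
\end{proof}

Combining the three theorems gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every infinity harmonic function $u$ in a domain $\Omega\subset\R^2$ satisfies
\begin{equation}\label{eq:main}
C^{-1}\mathcal A(u;K)^3\le\mathcal R(u;K)\le C\,\mathcal A(u;K)^3
\end{equation}
for all compact $K\subset\Omega$. Furthermore, the following are equivalent.
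\begin{itemize}
\item[(i)] On every Lipschitz domain $U\Subset\Omega$, with $g=u|_\Gamma$, Assumption \ref{as} holds for some $\alpha$ and some classes $\mathcal H_m$.
\item[(ii)] $\mathcal R(u;K)=0$ for all compact $K\subset\Omega$.
\item[(iii)] $\mathcal A(u;K)=0$ for all compact $K\subset\Omega$.
\item[(iv)] $u$ is conservative.
\item[(v)] Either $u$ is constant, or $Du$ never vanishes and $\log|Du|$ is locally Lipschitz with the bound \eqref{eq:harnack}.
\item[(vi)] $u\in C^{1,1/2}_{\rm loc}(\Omega)$.
\end{itemize}
In that case (i) holds for every $\alpha<1/2$. With probability one, the corresponding minimizers converge to $u$ in $C^0(\overline U)$ and in $C^1_{\rm loc}(U)$.
\end{theorem}

\begin{proof}
For the upper bound in \eqref{eq:main}, take $A>\mathcal A(u;K)$ and apply Theorem \ref{thm:approx} with $\beta=1/3$ in a small neighborhood of $K$.

For the lower bound, let $h_k\to u$ uniformly on $O\supset K$, with $|\Li h_k|\le\varepsilon$. By Lemma \ref{lem:basic}(a) the gradients are locally bounded. Theorem \ref{thm:apriori} with $\beta=2/5$, rescaled to small discs, gives for nearby points of any compact subset of $O$
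\begin{equation}\label{eq:compact}
|Dh_k(x)-Dh_k(y)|\le C'|x-y|^{2/5}+C\varepsilon^{1/3}|x-y|^{1/3}.
\end{equation}
Here $C'$ is independent of $k$, and $C$ is absolute because the last term is scale invariant. Hence $h_k\to u$ in $C^1_{\rm loc}(O)$, and $\mathcal A(u;K)\le C\varepsilon^{1/3}$. This proves \eqref{eq:main}, and with it the equivalence of (ii) and (iii).

Lemma \ref{lem:basic}(c) shows that (i) implies (ii). Under (ii), on each closed disc in $\Omega$ there are $h_k\to u$ with $\Li h_k\to0$ uniformly. By \eqref{eq:compact} and Remark \ref{rem}, (iv) follows. Theorem \ref{thm:harnack} gives (v) from (iv). Under (v) the function $|Du|^2$ is locally Lipschitz, so Lemma \ref{lem:HJ} with $\sigma(r)=C\sqrt r$ gives (vi). By Corollary \ref{cor:PINN}, (vi) implies (i) for every $\alpha<1/2$. The convergence of the minimizers follows from Lemma \ref{lem:basic}(c) and \eqref{eq:compact}.\qed
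\end{proof}

\begin{corollary}
Let $d=2$. There is an open dense set of $g\in C(\Gamma)$ for which Assumption \ref{as} fails, for every $\alpha$ and all classes $\mathcal H_m$.
\end{corollary}

\begin{proof}
Let $G$ be the set of data whose solution satisfies (ii) in $U$. By Lemma \ref{lem:basic}(c), Assumption \ref{as} forces $g\in G$. Property (ii) passes to locally uniform limits by a diagonal argument. So $G$ is closed, by the comparison principle.

Suppose $G$ contains the closed ball of radius $\eta>0$ about some $g$. Place the origin at a point where $\Gamma$ has a tangent, with inner normal $e_2$. Let $u_N$ be the solution with data $g+\eta\sin(Nx_1)$. A subsequence of $u_N(x/N)-g(0)$ converges locally uniformly to a bounded infinity harmonic function $v$ in $\{x_2>0\}$. It satisfies (ii), and hence (iv) and (v). Lemma \ref{lem:basic}(b) with $\varepsilon=0$, applied in the rescaled domains, gives a constant $b$ such that
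\[
|v(x)-\eta\sin x_1|\le\eta/4+b\sqrt{x_2}.
\]
For small $a>0$, the function $v$ therefore oscillates by at least $\eta$ on every segment of length $2\pi$ in the line $\{x_2=a\}$. By (v), $|Dv|\ge c>0$ on the whole line.

Since $v$ is bounded, a steady streamline starting above this line has finite length, and so it must reach the line. Thus $|Dv|\ge c$ on $\{x_2\ge a\}$. This contradicts $|Dv|\le\osc v/x_2$. Hence $G$ has empty interior.\qed
\end{proof}

Two examples show that the exponents cannot be improved.

\begin{example}
Let $u=|x_1|^{4/3}-|x_2|^{4/3}$, which is $C^{1,1/3}$. If $K$ meets a coordinate axis, then
\[
\mathcal R(u;K)=\frac{64}{81}.
\]
Indeed, by symmetry we may assume that $O$ contains a point $(a,0)$ with $a>0$. Every forward streamline from it stays on the axis, where $\frac{d}{dt}\frac12|Du|^2=\frac{64}{81}$. So \eqref{eq:compact} and Remark \ref{rem} give the lower bound.

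For the upper bound take $h=f(x_1)-f(x_2)$, where $f(0)=0$ and $f'(s)=\frac43\big(s-\eta\arctan(s/\eta)\big)^{1/3}$. Then $f$ is smooth and $(f')^2f''=\frac{64}{81}\frac{s^2}{s^2+\eta^2}$. Hence $|\Li h|\le\frac{64}{81}$, and $h\to u$ locally uniformly as $\eta\to0$.
\end{example}

\begin{example}
In polar coordinates $(\varrho,\varphi)$ on the upper half plane, join the angle function to the classical involute solution of the eikonal equation:
\[
u=\varphi+\int_1^{\max(\varrho,1)}\sqrt{1-s^{-2}}\,ds.
\]
Then $|Du|=\max(1/\varrho,1)$. The circular arcs with $\varrho\le1$ are steady streamlines, as are all streamlines in $\{\varrho>1\}$. So $u$ is conservative.

It is also infinity harmonic. If $\phi$ touches $\pm u$ from above at $z$ and $c=|Du(z)|$, then following a steady streamline for length $s$ gives
\[
\phi(z)+cs\le\max_{\overline{B_s(z)}}\phi=\phi(z)+cs+\frac{s^2}{2c^2}\Li\phi(z)+o(s^2).
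\]
Thus (i)--(vi) hold, but $u$ is not $C^{1,\beta}$ near $\{\varrho=1\}$ for any $\beta>1/2$.
\end{example}

\begin{remark}
For $d\ge3$ we have proved the upper bound in \eqref{eq:main} and Corollary \ref{cor:PINN}, but not the lower bound. The floor concerns the uniform norm of the residual, on which the argument of \cite{AB} relies. Where it is positive, Assumption \ref{as} cannot hold; we do not claim that the minimizers then fail to converge.
\end{remark}

\end{document}
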